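# A SHORT PROOF OF THE GUARANTEES FOR MUTUAL-INFORMATION-PRIVATE ONLINE GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given for the regret bound of the private online gradient descent (OGD) algorithm of Zhang and Venkitasubramaniam, with the original constants. The learner in this algorithm projects lazily, so its prediction can be farther from the comparator than a plain gradient step would be. We show that this cannot happen for the sum of the squared distances. The difference of the two sums is an affine function of the comparator, and it is smallest at the current prediction. The textbook gradient descent calculation then applies unchanged. The privacy bound and the bandit extension are also proved.

***Index Terms*—** Online convex optimization, lazy projection, regret, mutual information, elementary proof.

## 1. INTRODUCTION

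This paper revisits a scheme for online learning from users who do not trust the learner. In the scheme of Zhang and Venkitasubramaniam [1], each user reports a sub-gradient corrupted by Gaussian noise, and the learner runs OGD on the reports. Their main result is that the regret is at most $B\sqrt{(L^2+d\sigma^2)T}$, while each report leaks less than the capacity of a Gaussian channel.

The noise is easy to handle. The substance of the regret bound is a deterministic inequality, which [1] imports from [2, Eq. 2.15]. It needs its own proof because the learner is *lazy*: it projects the scaled sum of all past reports onto the feasible set. The familiar *greedy* learner projects after each gradient step. Its analysis rests on the fact that each projection brings the iterate no farther from the comparator. For the lazy learner, the corresponding statement is false.

We show that the statement becomes true once the squared distances are summed over the rounds, and that this follows from a one-line induction. The greedy analysis needs nothing more. The resulting proof uses no conjugate function, strong convexity lemma, stability estimate, summation by parts, or Cauchy–Schwarz or Young inequality.

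### Related work

Greedy and lazy projection both appear in Zinkevich [3], and the last part of our proof is his greedy calculation. His lazy analysis tracks two potentials, the squared distances from the unprojected point to the comparator and to the feasible set. The lazy learner is also an instance of dual averaging [4] and of follow-the-regularized-leader (FTRL).

The usual elementary FTRL analysis loses a factor of two in the gradient term [2, Theorem 2.11], so it does not give the theorem of [1]. The sharp constant is obtained in [2, 4] from the smoothness of a conjugate function. In [5, 6] it comes from a regret decomposition followed by a strong convexity bound on each stability term. The closest proof known to us is that of Weibel, Gaillard, Koolen and Taylor [7, Appendix C], derived from a performance estimation problem. It treats the comparator as an extra iterate and works directly with the optimality conditions. We compare the two approaches after Theorem 2.

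Our induction is the be-the-leader argument of Kalai and Vempala [8], applied to differences of squared distances in place of losses. The way projection residuals accumulate in it resembles Dykstra's algorithm [9]. The bounds are not new. The contribution is the route through inequality (2) below, which we have not seen used for this purpose. For privacy we follow the standard Gaussian channel converse [10], adding the step that makes the inequality strict. The bandit gradient estimate is due to Flaxman, Kalai and McMahan [11].

## 2. THE PRIVATE OGD ALGORITHM AND ITS GUARANTEES

We begin with the model of [1]. All norms are Euclidean and all logarithms are natural.

**Definition 1 (Online Convex Optimization).** *Let $\mathcal S\subset\mathbb R^d$ be nonempty, closed and convex, with $\|u\|\le B$ on $\mathcal S$. In round $t=1,\dots,T$, the learner chooses $w_t\in\mathcal S$ from the earlier reports and pays $f_t(w_t)$. The function $f_t$ is convex and $L$-Lipschitz, and is the private data of user $t$.*

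The parameters $B,L,\sigma,\eta$ are positive. As in [1], the Lipschitz condition is understood to bound the norms of the chosen sub-gradients by $L$.

> **Algorithm 1** Private OGD [1]
>
> Set $\theta_1=0$. In round $t$:
>
> 1. **Learner:** predict $w_t=\arg\min_{w\in\mathcal S}\|w-\eta\theta_t\|$.
> 2. **User:** choose $z_t\in\partial f_t(w_t)$.
> 3. **User:** report $\tilde z_t=z_t+v_t$, where $v_t\sim\mathcal N(0,\sigma^2I)$ is independent of $f_t$, $z_t$ and the past.
> 4. **Learner:** set $\theta_{t+1}=\theta_t-\tilde z_t$.

The only property of the projection that we use is

$$\langle w_t-\eta\theta_t,\;u-w_t\rangle\ge0\qquad\text{for all }u\in\mathcal S.\tag{1}$$

It holds because $\lambda\mapsto\|w_t+\lambda(u-w_t)-\eta\theta_t\|^2$ attains its minimum over $[0,1]$ at $0$, and so has a nonnegative derivative there.

We first bound the information carried by one report.

**Theorem 1 (Privacy Guarantee).** *In every round of Algorithm 1,*

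$$I(f_t;\tilde z_t)<\frac d2\log\Big(1+\frac{L^2}{d\sigma^2}\Big).$$

*Proof.* Let $a=\sigma^2+L^2/d$, so that $\mathbb E\|\tilde z_t\|^2=\mathbb E\|z_t\|^2+d\sigma^2\le da$. Let $p$ be the density of $\tilde z_t$, and let $q$ be that of $\mathcal N(0,aI)$. Since $\|z_t\|\le L$, we have $p(y)=O\big(e^{-(\|y\|-L)^2/(2\sigma^2)}\big)=o(q(y))$ as $\|y\|\to\infty$. The two laws therefore differ, and the relative entropy of $p$ with respect to $q$ is positive. In terms of the differential entropy $h$, this gives

$$h(\tilde z_t)<-\mathbb E\log q(\tilde z_t)=\frac d2\log(2\pi a)+\frac{\mathbb E\|\tilde z_t\|^2}{2a}\le\frac d2\log(2\pi ea).$$

Conditioning does not increase entropy, so

$$h(\tilde z_t\mid f_t)\ge h(\tilde z_t\mid f_t,z_t)=h(v_t)=\frac d2\log(2\pi e\sigma^2).$$

Subtracting the second display from the first proves the claim. □

We now turn to the main result. Performance is averaged over the noise.

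**Definition 2.** *The regret of a randomized algorithm $\mathcal A$ is*

$$\mathrm{Regret}(\mathcal A)=\max_{u\in\mathcal S}\;\mathbb E\sum_{t=1}^T\big[f_t(w_t)-f_t(u)\big].$$

**Theorem 2 (Regret Guarantee).** *Algorithm 1, denoted $\mathcal A_1$, satisfies*

$$\mathrm{Regret}(\mathcal A_1)\le\frac{B^2}{2\eta}+\frac\eta2T(L^2+d\sigma^2).$$

*For $\eta=B/\sqrt{(L^2+d\sigma^2)T}$, the right side equals $B\sqrt{(L^2+d\sigma^2)T}$.*

*Proof.* Let $x_1=0$, and let $x_{t+1}=w_t-\eta\tilde z_t$ be the plain gradient step from $w_t$. We claim that, for every outcome of the noise,

$$D_t(u):=\sum_{s=1}^t\big(\|x_s-u\|^2-\|w_s-u\|^2\big)\ge0\qquad\text{for all }u\in\mathcal S.\tag{2}$$

The terms $\|u\|^2$ cancel, so $D_t$ is affine, with gradient

$$2\sum_{s\le t}(w_s-x_s)=2\Big(w_t+\eta\sum_{s<t}\tilde z_s\Big)=2(w_t-\eta\theta_t).$$

Thus (1) says that $w_t$ minimizes $D_t$ over $\mathcal S$. Since $w_t\in\mathcal S$, the claim follows by induction from $D_0=0$:

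$$D_t(u)\ge D_t(w_t)=D_{t-1}(w_t)+\|x_t-w_t\|^2\ge0.$$

The rest is the usual calculation. Fix $u\in\mathcal S$. Expanding $\|x_{t+1}-u\|^2$ gives

$$2\eta\langle\tilde z_t,w_t-u\rangle=\|w_t-u\|^2-\|x_{t+1}-u\|^2+\eta^2\|\tilde z_t\|^2.$$

Sum over $t$. By (2), replacing every $w_t$ on the right by $x_t$ can only increase the sum. The distances then telescope to at most $\|x_1-u\|^2\le B^2$. Now take expectations. Since $v_t$ has mean zero and is independent of $(w_t,z_t)$,

$$\mathbb E\sum_{t=1}^T\langle z_t,w_t-u\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_{t=1}^T\big(\mathbb E\|z_t\|^2+d\sigma^2\big).\tag{3}$$

The theorem follows from $f_t(w_t)-f_t(u)\le\langle z_t,w_t-u\rangle$ and $\|z_t\|\le L$. □

**Comparison with earlier proofs.** In the FTRL analyses [2, 5, 6], the leader after round $t$ is $w_{t+1}$. The learner played $w_t$, so a second argument must pay for the difference. For the functions $D_t$, the leader is $w_t$ itself, and that argument is not needed.

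A direct proof in the manner of [7] sets $w_{T+1}=u$. In our notation, it comes down to verifying the identity

$$\begin{aligned}&\|u\|^2+\eta^2\sum_t\|\tilde z_t\|^2-2\eta\sum_t\langle\tilde z_t,w_t-u\rangle\\&\quad=\|w_1\|^2+\sum_t\|w_{t+1}-w_t+\eta\tilde z_t\|^2+2\sum_t\langle w_t-\eta\theta_t,\,w_{t+1}-w_t\rangle.\end{aligned}$$

Checking this directly requires rearranging a double sum and completing squares. Unrolling our induction produces the same nonnegative terms, so the underlying inequalities are the same. The saving is that the identity never has to be found or checked. One only reads off the gradient of an affine function.

## 3. EXTENSION TO BANDIT SETTING

Suppose now that only one value of $f_t$ is available in each round. The derivation of (3) did not use that $z_t$ is a sub-gradient, so it applies here as well.

> **Algorithm 2** Private OGD with bandit feedback [1]
>
> Fix $\delta>0$. Run Algorithm 1 with step 2 replaced by the following.
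>
> **User:** draw $e_t$ uniformly from the unit sphere, independently of $f_t$ and the past. Set $z_t=\frac d\delta f_t(w_t+\delta e_t)\,e_t$.

The queries can leave $\mathcal S$. We therefore take $f_t$ to be convex and $L$-Lipschitz on an open convex set containing all points within distance $\delta$ of $\mathcal S$. Let $F$ bound every $|f_t|$ on $\mathcal S$. The absolute value is omitted in the statements of [1], but is needed in its Eq. (7). Then

$$\|z_t\|\le d(F/\delta+L).\tag{4}$$

**Theorem 3 (Privacy Guarantee).** *In every round of Algorithm 2,*

$$I(f_t;\tilde z_t)<\frac d2\log\Big(1+\frac{d(F/\delta+L)^2}{\sigma^2}\Big).$$

*Proof.* The proof of Theorem 1 used $L$ only as a bound on $\|z_t\|$. Replace it by the bound (4). □

**Theorem 4 (Regret Guarantee).** *Whether the loss is charged at $w_t$ or at $w_t+\delta e_t$, Algorithm 2, denoted $\mathcal A_2$, satisfies*

$$\mathrm{Regret}(\mathcal A_2)\le\frac{B^2}{2\eta}+\frac\eta2T\big(d^2(F/\delta+L)^2+d\sigma^2\big)+3TL\delta.$$

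*This is $O(T^{3/4})$ for $\eta\sim T^{-3/4}$ and $\delta\sim T^{-1/4}$.*

The bound printed in [1] has $F/\eta$ in place of $F/\delta$. We read this as a misprint, since Eq. (7) of [1] and the stated rate both require $F/\delta$.

*Proof.* Condition on $f_t$ and the past, and let $b$ be an independent uniform point of the unit ball. A Lipschitz function is differentiable almost everywhere and satisfies the divergence theorem. A ball of radius $\delta$ has surface-to-volume ratio $d/\delta$. Hence $\mathbb E z_t=\mathbb E\nabla f_t(w_t+\delta b)$, which is the identity of [11]. By convexity,

$$\mathbb E\langle z_t,w_t-u\rangle\ge\mathbb E\big[f_t(w_t+\delta b)-f_t(u+\delta b)\big]\ge f_t(w_t)-f_t(u)-2L\delta.$$

Charging the loss at $w_t+\delta e_t$ costs at most a further $L\delta$. Remove the conditioning, sum over $t$, and apply (3) and (4). □

## 4. NUMERICAL EXAMPLE

Three rounds show why (2) must be stated as a sum. Take $\mathcal S=[-1,1]$, $\eta=1$ and $u=-1$, with reports $\tilde z_1=-2$ and $\tilde z_2=1$.

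| $t$ | $\theta_t$ | $x_t$ | $w_t$ | $(x_t-u)^2$ | $(w_t-u)^2$ | $D_t(u)$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 1 | 1 | 0 |
| 2 | 2 | 2 | 1 | 9 | 4 | 5 |
| 3 | 1 | 0 | 1 | 1 | 4 | 2 |

In round 3 the prediction is farther from $u$ than the plain gradient step, so the greedy argument fails in that round. The deficit of 3 is covered by the surplus of 5 from round 2.

## 5. CONCLUSION

In total squared distance, the predictions of lazy OGD are at least as close to every feasible point as the plain gradient steps that they replace. This follows by minimizing an affine function in each round. With this fact, the regret guarantee of [1] follows, with its original constants, from the calculation used for ordinary projected gradient descent.
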